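# On the type II errors of Pearson's and distance covariance permutation tests for two-way contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearson's Chi-square functional differs from squared distance covariance only in its denominators. We determine what these denominators do to the type II error of the permutation test, for tables of fixed dimension $I\times J$. Against a fixed alternative with positive cells, the distance covariance tests have the optimal error exponent at every subexponential level. The exponent of Pearson's test at level $n^{-\theta}$ is instead an explicit step function of $\theta$, which can drop at the integers. We also find it at the drops, apart from a discrete set of constants, and at exponentially small levels. For $I,J\ge3$, optimality against all such alternatives requires $n\alpha_n\to\infty$, and the Monte Carlo test at a fixed level requires order $n/\log n$ permutations. Again for $I,J\ge 3$, Pearson's test needs $(1+o(1))(I-2)(J-2)/(4\alpha\delta)$ observations to detect every table with squared distance covariance at least $\delta$, as $\alpha,\delta\to0$. The distance covariance tests need $O(\delta^{-1}\log(1/\alpha))$. Finally, for a class of alternatives with a zero cell, the ranking of the exact tests at a fixed level is reversed.

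## 1. Introduction

Let $N=(n_{ij})$ be an $I\times J$ table of $n\geq4$ independent observations with cell probabilities $\pi$, and let $\widehat\pi=N/n$. For a probability table $\nu$, let $\nu^\circ$ be the product of its margins. With the convention $0/0=0$, define
$$
\Delta(\nu)=\sum_{i,j}\frac{(\nu_{ij}-\nu^\circ_{ij})^2}{\nu^\circ_{ij}},\qquad D(\nu)=\sum_{i,j}(\nu_{ij}-\nu^\circ_{ij})^2 .
$$
Zhang (2024) studied three statistics for testing independence. These are Pearson's $\widehat\Delta_n=\Delta(\widehat\pi)$, the squared distance covariance $\widehat D_n=D(\widehat\pi)$, and the unbiased estimate of Berrett & Samworth (2021),
$$
\widetilde D_n=\frac n{n-3}\widehat D_n-\frac{4n}{(n-2)(n-3)}\sum_{i,j}\widehat\pi_{ij}\widehat\pi^\circ_{ij}+\text{(a function of the margins)}.
$$
He derived their normal limits under fixed alternatives. In simulations, the distance covariance permutation tests are often much more powerful than Pearson's (Zhang, 2019; Berrett & Samworth, 2021). Normal limits cannot settle this comparison, because a type II error under a fixed alternative is a large deviation. We ask exactly how much the denominators in $\Delta$ cost, and whether they ever help.

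The usual measure, due to Hodges & Lehmann (1956), is the *exponent* $\lim -n^{-1}\log\beta_n$ of the type II error $\beta_n$. By Stein's lemma, no test whose level stays away from 1 has an exponent above
$$
K_0=\min\{\mathrm{KL}(\nu\|\pi):\nu=\nu^\circ\},
$$
where KL is the Kullback–Leibler divergence. This quantity arises in Lapidoth & Pfister (2018), and Schmitt et al. (2026) call it tumula information. The sharpest comparisons we know of are by Harsha et al. (2024, 2026), for one- and two-sample tests with a fixed level, positive cells and nonrandom critical values. There every smooth divergence attains the optimal exponent, and the choice of statistic affects $\log\beta_n$ only at lower order.

Small expected counts have long been known to harm Pearson's statistic (Quine & Robinson, 1985; Haberman, 1988; Perkins et al., 2011). Hoeffding (1965) showed that several Chi-square tests are inferior to likelihood ratio tests at rapidly vanishing levels. He also remarked that, for a composite hypothesis, their size may fail to decay faster than a power of $n$. Berrett & Samworth (2021) attribute the low power of Pearson's permutation test to its denominators. To our knowledge, its worst-case sample size has not been found, nor has its exponent at vanishing levels or with sampled permutations.

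We obtain these quantities here. The mechanism is that a sample can nearly miss a row and a column. A permutation then brings the two rare categories together with probability of order $1/n$, and this one coincidence raises $\widehat\Delta_n$ by as much as 1. Such a sample cannot have a very small p-value, even when it shows strong dependence.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. The permutation tests based on $\widehat\Delta_n$, $\widehat D_n$ and $\widetilde D_n$

### 2.1. Under the null hypothesis

Let $a_i$ and $b_j$ be the row and column totals, let $U=N-n\widehat\pi^\circ$, and let $\|\cdot\|$ be the Frobenius norm. A star refers to the table obtained by pairing the row and column labels uniformly at random. The p-value of a statistic $T$ is $p_n=P^*(T^*\ge T)$. The *exact test* rejects when $p_n\le\alpha_n$, where $0<\alpha_n<1$. The first lemma is elementary.

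**Lemma 1.** *(a) For $\widehat D_n$ and $\widetilde D_n$,*
$$
p_n\le P^*(\|U^*\|\ge\|U\|-8)\le 2IJ\exp\{-2(\|U\|-8)_+^2/(IJn)\}.
$$
*(b) If $\nu=\nu^\circ$, then for each of the three statistics there are tables with $p_n=1$ and $\widehat\pi=\nu+O(n^{-1/2})$ that vanish wherever $\nu$ does.*

Pearson's p-value depends on a combinatorial constant. Given positive integers $a_1,\dots,a_u$ and $b_1,\dots,b_v$, call a set of $m$ cells of the $u\times v$ array an *$h$-matching* if

- the cells lie in distinct rows and distinct columns;
- $a_ib_j\le h$ in each cell, and $a_ib_j=1$ in all but at most one.

Its weight is the product of $a_ib_j$ over its cells. Let $C_m(u,v,h)$ be the total weight of all $h$-matchings, maximized over the $a_i$ and $b_j$. This is an integer, nondecreasing in $u$, $v$ and $h$, and positive exactly when $m\le\min(u,v)$. In particular, $C_1(u,v,h)=uvh$.

From now on, $u=u(\nu)$ and $v=v(\nu)$ are the numbers of empty rows and empty columns of $\nu$. Define
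$$
\Lambda(\nu)=\min\{\mathrm{KL}(\mu\|\nu^\circ):\ \mu^\circ=\nu^\circ,\ \Delta(\mu)\ge\Delta(\nu)-\min(u,v)\}.
$$
Thus $\Lambda(\nu)=0$ if and only if $\Delta(\nu)\le\min(u,v)$.

**Lemma 2.** *Let $\Delta(\nu)>0$, and let $m,h$ be the positive integers with*
$$
m-1+\frac1{h+1}<\Delta(\nu)\le m-1+\frac1h .
$$
*Along every sequence of tables with $n\to\infty$ and $\widehat\pi\to\nu$, Pearson's p-value satisfies*
$$
\text{(a)}\ \ \limsup n^mp_n\le C_m(u,v,h),\qquad\text{(b)}\ \ \liminf -n^{-1}\log p_n\ge\Lambda(\nu).
$$
*Each bound is attained as a limit by some such sequence, defined for all large $n$.*

### 2.2. Under alternative hypotheses

Call $\pi$ *positive* if all its cells are positive. Let $L=\min(I,J)$ and $m^*=\lfloor(L-1)/2\rfloor$. For integers $m\ge0$, put
$$
K_m=\min\{\mathrm{KL}(\nu\|\pi):\ \Delta(\nu)\le\min(m,u,v)\}.
$$
Then $K_0\ge K_1\ge\cdots$, and $K_m=K_{m^*}$ for $m\ge m^*$ (see Appendix A.3).

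**Theorem 1.** *Let $\pi$ be positive. The exact tests based on $\widehat D_n$ and $\widetilde D_n$ have exponent $K_0$ whenever $\log(1/\alpha_n)=o(n)$. The exponent of Pearson's exact test is as follows.*

*(a) If $\limsup n^m\alpha_n<1$ and $n^{m+1}\alpha_n\to\infty$ for an integer $m\geq 0$, it is $K_m$. For $m=m^*$, the second condition can be weakened to $\log(1/\alpha_n)=o(n)$.*

*(b) If $n^m\alpha_n\to c$ for an integer $m\ge1$ and a non-integer $c>0$, it is the smaller of $K_{m-1}$ and*
$$
\inf\{\mathrm{KL}(\nu\|\pi):\ \Delta(\nu)\le m-1+1/h\ \text{ and }\ C_m(u,v,h)>c\ \text{ for some integer }h\ge1\}.
$$

*(c) If $n^{-1}\log(1/\alpha_n)\to\gamma\in(0,\infty)$, it is $\inf\{\mathrm{KL}(\nu\|\pi):\Lambda(\nu)\le\gamma\}$.*

At level $n^{-\theta}$, with $\theta>0$ not an integer, Pearson's exponent is therefore $K_{\lfloor\theta\rfloor}$. Levels below $1/n$ are common after a correction for multiple testing.

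In practice the p-value is usually estimated from $B_n$ independent random permutations. If $E$ of them give $T^*\ge T$, the *Monte Carlo test* rejects when $(1+E)/(B_n+1)\le\alpha_n$. Put $k_n=\lfloor\alpha_n(B_n+1)\rfloor$.

**Theorem 2.** *Let $\pi$ be positive, $k_n\ge1$, and $\alpha_n=n^{-\theta+o(1)}$ with $0\le\theta<\infty$. The Monte Carlo tests based on $\widehat D_n$ and $\widetilde D_n$ have exponent $K_0$ whenever $k_n\to\infty$. The exponent of Pearson's Monte Carlo test is as follows.*

*(a) If $k_n=k$ is constant, it is $\inf_\nu\{\mathrm{KL}(\nu\|\pi)+k\Lambda(\nu)\}$.*

*(b) If $k_n\to\infty$ and $k_n(\log n)/n\to\lambda<\infty$, it is*
$$
\min_{0\le m\le m^*}\{K_m+\lambda(m-\theta)_+\}.
$$

*(c) If $k_n(\log n)/n\to\infty$ and $\theta<1$, it is $K_0$.*

So the loss can occur at a fixed level too. With $B_n\to\infty$ and $B_n=o(n/\log n)$, Pearson's exponent is the lowest step $K_{m^*}$.

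**Corollary 1.** *Let $I,J\ge3$, and call a test optimal if it has exponent $K_0$ against every positive $\pi$.*

*(a) Suppose $\limsup\alpha_n<1$. Pearson's exact test is optimal if and only if $n\alpha_n\to\infty$.*

*(b) Suppose $\alpha$ is fixed, $B_n\to\infty$ and $\alpha B_n(\log n)/n\to\lambda\in[0,\infty]$. Pearson's Monte Carlo test is optimal if $\lambda\ge\log(L-1)$, and is not optimal if $\lambda<\log2$.*

The two constants in (b) agree when $L=3$.

The same mechanism governs ordinary values of power. Zhang (2024, Section 4) discusses planning a study by the lowest power over a set of alternatives. Fix $\beta\in(0,1)$. Let $n_T(\alpha,\delta)$ be the least sample size from which onward the exact level-$\alpha$ test based on $T$ has type II error at most $\beta$ for every $\pi$ with $D(\pi)\ge\delta$.

**Theorem 3.** *Let $I,J\ge3$. As $\alpha\to0$ and $\delta\to0$, at any relative speed,*
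$$
n_{\widehat\Delta}(\alpha,\delta)\sim\frac{(I-2)(J-2)}{4\alpha\delta},\qquad\text{whereas}\qquad n_{\widehat D}(\alpha,\delta),\ n_{\widetilde D}(\alpha,\delta)=O\!\left(\frac{\log(1/\alpha)}{\delta}\right).
$$

Logarithmic dependence on $\alpha$ is known for permutation tests based on U-statistics (Kim et al., 2022), and is included for comparison. Theorem 3 shows that for Pearson's test the dependence is exponentially worse.

Lastly, we show that the denominators can help. Let $\pi$ have positive margins and at least one zero cell. Let $\mathcal M$ be the set of pairs of probability vectors $(r,s)$ with $\mathrm{KL}(rs^\top\|\pi)=K_0$. For such a pair, with supports $R$ and $S$, define two constants.

- Let $G$ be a centered Gaussian matrix with covariance $\Sigma_r\otimes\Sigma_s$, where $\Sigma_r=\mathrm{diag}(r)-rr^\top$. Then $\rho(r,s)$ is the upper $\alpha$ quantile of $\|G\|$.
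- Let $\mathcal C$ be the cone of matrices that vanish wherever $\pi$ does and are nonnegative outside $R\times S$. Put $\Pi V=(\mathrm{Id}-r\mathbf 1^\top)V(\mathrm{Id}-\mathbf 1s^\top)$. Then $\kappa(r,s)$ is the least constant such that $\sum_{(i,j)\notin R\times S}V_{ij}\le\kappa\|\Pi V\|$ for all $V\in\mathcal C$.

**Theorem 4.** *For such a $\pi$ and a fixed level $\alpha$, we have $0<\kappa<\infty$, and the exact tests satisfy*
$$
\log\beta_n=
\begin{cases}
-nK_0+O(\sqrt n)&\text{for }\widehat\Delta_n,\\[2pt]
-nK_0+\{\tfrac12\max_{\mathcal M}\kappa\rho+o(1)\}\sqrt n\log n&\text{for }\widehat D_n\text{ and }\widetilde D_n .
\end{cases}
$$

The maximum is positive exactly when some pair in $\mathcal M$ has $|R|,|S|\ge2$. In that case Pearson's test is eventually the most powerful of the three, even if it is run at a smaller fixed level.

## 3. Examples

First, consider the following table with $n=300$:
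$$
\begin{pmatrix}
140&6&1&1&0&0\\ 6&140&0&0&1&1\\ 1&0&0&0&0&0\\ 1&0&0&0&0&0\\ 0&1&0&0&0&0\\ 0&1&0&0&0&0
\end{pmatrix}.
$$
Here $\widehat\Delta_n=0.847$. A permutation pairs a rare row with a rare column with probability $1-\binom{296}4/\binom{300}4>0.052$. The permuted table then splits into two blocks, so $\widehat\Delta_n^*\ge1$. Pearson's exact test therefore does not reject at the 5% level.

In contrast, $\|U\|\ge134$, and $\|U^*\|\ge126$ forces $|U^*_{ij}|\ge62$ in one of the four upper left cells. By Lemma 1(a) and inequality (2) below, both distance covariance p-values are at most $8\exp(-2\cdot62^2/148)<10^{-21}$.

Second, every step in Theorem 1 can occur. Let positive tables $\pi$ approach the uniform law on $L$ diagonal cells. A diagonal table with $l$ nonzero cells has $\Delta=l-1$ and $\min(u,v)=L-l$. By compactness and the lower semicontinuity of KL,
$$
K_m\to\log\frac L{m+1},\qquad 0\le m\le m^*. \tag{1}
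$$

Third, consider Setting 2 of Zhang (2024). Both margins equal $(8,4,2,1)/15$, and their product is perturbed by $+\epsilon$ in cells $(1,1),(2,2)$ and by $-\epsilon$ in cells $(1,2),(2,1)$.

- At his value $\epsilon=1/10$, numerical minimization gives $K_0\approx0.166$. Conditioning on the first three rows and columns gives a table with $\Delta\approx0.36$, so $K_1\le2\log(15/14)\approx0.138$. Pearson's test thus loses in the exponent in Theorems 1 and 2.
- At $\epsilon=32/225$ two cells vanish. Taking $r=s=(8,0,2,1)/11$ gives $K_0<\log(225/121)<\log(15/8)$. A table confined to one row or column has divergence at least $\log(15/8)$. Hence $|R|,|S|\ge2$, and by Theorem 4 Pearson's exact test eventually wins at any fixed level.

## 4. Discussion and conclusions

Permutation makes Pearson's test valid, but it transfers the instability of the denominators to the critical value. When $I,J\geq3$, this can lower the exponent, and it makes the worst-case sample size proportional to $1/\alpha$. When the alternative has a zero cell, the same denominators let the test notice a bounded number of stray observations. Distance covariance can overlook order $\sqrt n$ of them.

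Some limitations remain. Theorem 1(b) excludes integer $c$, where monotonicity in the level only gives the two one-sided limits in $c$ as bounds. The best constant in Corollary 1(b) is not determined for $L\ge4$. Theorems 1, 2 and 4 concern exponentially small errors, so Theorem 3 is the result most relevant to study design. Throughout, $I$ and $J$ are fixed.

## Appendix

We use the following standard facts. The count $n^*_{ij}$ is hypergeometric. Its variance formula and the inequality of Hoeffding (1963) for sampling without replacement give
$$
E^*(U^*_{ij})^2\le\frac{a_ib_j}{n-1},\qquad P^*(|U^*_{ij}|\ge x)\le2\exp\{-2x^2/\min(a_i,b_j)\}. \tag{2}
$$
There are at most $(n+1)^{IJ}$ tables. By Stirling's formula, uniformly over attainable tables,
$$
P_\pi(N)=e^{-n\mathrm{KL}(\widehat\pi\|\pi)+O(\log n)},\qquad P^*(N^*=n\mu)=e^{-n\mathrm{KL}(\mu\|\mu^\circ)+O(\log n)}. \tag{3}
$$
In the identity $\Delta(\nu)+1=\sum\nu_{ij}^2/\nu^\circ_{ij}$, each row and each column contributes at most 1. We write $\nu_t=(1-t)\nu+t\nu^\circ$. This table has the margins of $\nu$, and $\Delta(\nu_t)=(1-t)^2\Delta(\nu)$.

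### A.1. Proof of Lemma 1

Substituting $\widehat\pi=\widehat\pi^\circ+U/n$ and completing the square gives
$$
\widetilde D_n=\frac1{n(n-3)}\Big\|U-\frac{2n}{n-2}\widehat\pi^\circ\Big\|^2+\text{(a function of the margins)}. \tag{4}
$$
The matrix subtracted from $U$ has norm at most 4. This gives the first inequality in (a). The second follows from (2) and a union bound over the cells.

For (b), choose totals within $O(1)$ of the margins of $n\nu$, with the same zeros. Among the tables with these totals, take one that minimizes the statistic, so that $p_n=1$. We have $\|U^*\|^2\le n^2\widehat\Delta_n^*$, and $n^2E^*\widehat\Delta^*_n\le2IJn$ by (2). A minimum is at most a mean, so with (4) we get $\|U\|\le\sqrt{2IJn}+8$ in all three cases. ∎

### A.2. Proof of Lemma 2

Call a row or column *light* if it is empty in $\nu$, and *heavy* otherwise. The light block consists of the cells whose row and column are both light, and the heavy block is defined likewise. Uniformly over tables $N'$ with the observed totals,
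$$
\Delta(N'/n)=H(N')+W(N')+o(1), \tag{5}
$$
where
$$
H(N')=\sum_{\text{heavy block}}\frac{(n'_{ij}/n-\nu^\circ_{ij})^2}{\nu^\circ_{ij}},\qquad W(N')=\sum_{\text{light block}}\frac{(n'_{ij})^2}{a_ib_j}\le\min(u,v).
$$
Indeed, a cell in a light row and a heavy column contributes at most $a_i/b_j\to0$, and similarly with the roles exchanged. A cell of the light block contributes $(n'_{ij})^2/(a_ib_j)-2n'_{ij}/n+a_ib_j/n^2$, and the last two terms tend to zero. In particular, $\liminf\widehat\Delta_n\ge\Delta(\nu)$.

*The bound in (a).* Choose $\epsilon>0$ with $\Delta(\nu)-3\epsilon>m-1+1/(h+1)$. By (2), the event $H(N^*)>\epsilon$ has exponentially small probability. By (5), it therefore suffices to bound the probability that $W(N^*)>\Delta(\nu)-2\epsilon$.

Call a cell of the light block *large* if its term in $W(N^*)$ is at least $\eta=\epsilon/(IJ)$. On the event in question, the large cells contribute more than $m-1+1/(h+1)$. Each contributes at most 1, so there are at least $m$ of them.

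Any $y$ specified pairings of labels all occur with probability at most $1/\{n(n-1)\cdots(n-y+1)\}$. Hence, for a set $F$ of cells and positive integers $y_{ij}$ with sum at most $n/2$, a union bound gives
$$
P^*(n^*_{ij}\ge y_{ij}\text{ on }F)\le\prod_F\frac{(2a_ib_j/n)^{y_{ij}}}{y_{ij}!}.
$$
Let $F$ lie in the light block, let $z_{ij}\in\{1,2\}$, and take $y_{ij}=\max\{z_{ij},\lceil\sqrt{\eta a_ib_j}\,\rceil\}=o(n)$. Since $a_ib_j\le y_{ij}^2/\eta$, each factor is at most $\{2ey_{ij}/(\eta n)\}^{y_{ij}}$. This expression decreases in $y_{ij}$ on $[1,\eta n/(2e^2)]$, so the factor is $O(n^{-z_{ij}})$. Therefore
$$
P^*(\text{every cell of }F\text{ is large and has }n^*_{ij}\ge z_{ij})=O\big(n^{-\sum_Fz_{ij}}\big).
$$

After discarding an event of probability $O(n^{-m-1})$, there are thus exactly $m$ large cells, each with count 1. Their terms $1/(a_ib_j)$ sum to more than $m-1+1/(h+1)$. As a row or column contributes at most 1, they occupy distinct rows and columns. At most one of them has $a_ib_j\ge2$, and that one has $a_ib_j\le h$. So they form an $h$-matching.

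The cells of a given $h$-matching are all occupied with probability at most $(1+o(1))n^{-m}$ times its weight. Summing over the matchings proves (a), since replacing a light total of zero by 1 cannot decrease the total weight.

*The bound in (b).* Let $N'$ be the most probable permuted table with $\Delta(N'/n)\ge\widehat\Delta_n$. By (5), every limit point $\mu$ of $N'/n$ has $\mu^\circ=\nu^\circ$ and $\Delta(\mu)+\min(u,v)\ge\Delta(\nu)$. The mutual information $\mathrm{KL}(\mu\|\mu^\circ)$ is continuous in $\mu$, so (3) gives (b).

*Attainment.* Fix $t\in(0,1)$ and prescribe constant light totals. Put the observations of the light rows in one heavy column, and those of the light columns in one heavy row. Fill the heavy block so that $\widehat\pi\to\nu_t$. Then $W(N)=0$, and so $\widehat\Delta_n\to(1-t)^2\Delta(\nu)<\Delta(\nu)$.

For (a), use totals that attain $C_m(u,v,h)$. Consider the event that the light block of $N^*$ is the indicator of a given $h$-matching. The block holds more than $m$ observations with probability $O(n^{-m-1})$, so this event has probability $(1+o(1))n^{-m}$ times the weight. On it, $W(N^*)\ge m-1+1/h\ge\Delta(\nu)$, and hence $\widehat\Delta_n^*>\widehat\Delta_n$ for large $n$. These events are disjoint, so $\liminf n^mp_n\ge C_m(u,v,h)$.

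For (b), give total 1 to $w=\min(u,v)$ light rows and $w$ light columns, and total 0 to the other light ones. Let $\mu$ attain $\Lambda(\nu)$. There are tables $N'$ with the same totals in which these $w$ rows and columns are paired and $N'/n\to\mu$. To obtain the heavy block, round down $(1-o(1))n\mu$ and distribute the remaining totals arbitrarily. Then $\Delta(N'/n)\to\Delta(\mu)+w\ge\Delta(\nu)$, and (3) gives $p_n\ge e^{-n\Lambda(\nu)-o(n)}$.

In both cases, letting $t\to0$ slowly enough gives the required sequence. ∎

### A.3. Proof of Theorem 1

The functional $\Delta$ is lower semicontinuous and $u,v$ are upper semicontinuous, so the minimum defining $K_m$ is attained. With $w=\min(u,v)$, we always have $\Delta(\nu)\le L-w-1$. Thus $\Delta(\nu)\le w$ implies $\Delta(\nu)\le\min(w,L-w-1)\le m^*$, and $K_m=K_{m^*}$ for $m\ge m^*$.

Let $\phi_n(N)$ be the probability that a test accepts the table $N$. By (3),
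$$
-n^{-1}\log\beta_n=\min_N\{\mathrm{KL}(\widehat\pi\|\pi)-n^{-1}\log\phi_n(N)\}+o(1). \tag{6}
$$
Since $\pi$ is positive, $\mathrm{KL}(\cdot\|\pi)$ is continuous. An exact test therefore has exponent $\inf_{\mathcal A}\mathrm{KL}(\cdot\|\pi)$ if the set $\mathcal A$ has two properties:

1. Every limit point of accepted tables $\widehat\pi$ lies in $\mathcal A$.
2. Every point in a dense subset of $\mathcal A$ is a limit of tables accepted for all large $n$.

By Lemma 1(b), product tables are always such limits. For the distance covariance tests, Lemma 1(a) shows that there are no other limit points, so their exponent is $K_0$. We turn to Pearson's test.

(a) Let $\nu$ be a limit point with $\Delta(\nu)>0$. The level is subexponential, so Lemma 2(b) gives $\Lambda(\nu)=0$, that is, $\Delta(\nu)\le\min(u,v)$. Also $\Delta(\nu)\le m$. This follows from Lemma 2(a) when $n^{m+1}\alpha_n\to\infty$, and from the first paragraph when $m=m^*$.

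Conversely, let $0<\Delta(\nu)\le\min(m,u,v)$ and $l=\lceil\Delta(\nu)\rceil\le m$. Lemma 2 supplies tables converging to $\nu$ with $\lim n^lp_n\ge1$, and these are eventually accepted.

(b) As in (a), no limit point has $\Delta(\nu)>m$. A table with $\Delta(\nu)\le m-1$ is a limit point exactly when $\Delta(\nu)\le\min(u,v)$, and it is then a limit. These tables contribute $K_{m-1}$.

Suppose $m-1<\Delta(\nu)\le m$, and take $h$ as in Lemma 2. Then $\nu$ is a limit of accepted tables if $C_m(u,v,h)>c$, and is not a limit point if $C_m(u,v,h)<c$. Equality is impossible because $c$ is not an integer. Monotonicity of $C_m$ in $h$ gives the stated formula. Any table in the displayed set with $\Delta(\nu)\le m-1$ has $u,v\ge m$ and is already counted in $K_{m-1}$.

(c) By Lemma 2(b), every limit point has $\Lambda(\nu)\le\gamma$, and every $\nu$ with $\Lambda(\nu)<\gamma$ is a limit. If $\mu$ attains $\Lambda(\nu)$, then $\mu_t$ is feasible for $\Lambda(\nu_t)$. Convexity of KL gives $\Lambda(\nu_t)\le(1-t)\Lambda(\nu)$, so $\{\Lambda<\gamma\}$ is dense in $\{\Lambda\le\gamma\}$. ∎

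### A.4. Proofs of Theorem 2 and Corollary 1

Write $B,k,\alpha$ for $B_n,k_n,\alpha_n$. Then $\phi_n=P\{\mathrm{Bin}(B,p_n)\ge k\}$, where $k\le B$ and $1/(2\alpha)\le B/k\le2/\alpha$. A union bound gives $\phi_n\le(eBp_n/k)^k$. Requiring a success in each of $k$ disjoint groups of $\lfloor B/k\rfloor$ trials gives $\phi_n\ge(1-e^{-Bp_n/(2k)})^k$. Hence
$$
\{\tfrac18\min(1,p_n/\alpha)\}^k\le\phi_n\le\{\min(1,2ep_n/\alpha)\}^k. \tag{7}
$$
For constant $k$, this gives $n^{-1}\log\phi_n=kn^{-1}\log p_n+o(1)$. Part (a) now follows from (6), Lemma 2(b) and Lemma 1(b).

Let $k\to\infty$. Since $\phi_n=1$ when $p_n=1$, Lemma 1(b) bounds (6) above by $K_0+o(1)$. Take a subsequence of minimizers in (6) converging to some $\nu$. Their p-values cannot be exponentially small, since (7) would then make (6) diverge. For distance covariance, this forces $\nu=\nu^\circ$, so the exponent is $K_0$.

For Pearson's test it forces $\Lambda(\nu)=0$. With $m=\lceil\Delta(\nu)\rceil\le m^*$, we then have $\mathrm{KL}(\nu\|\pi)\ge K_m$ and $p_n=O(n^{-m})$. In case (c), (7) rules out $m\ge1$, and the exponent is $K_0$. In case (b), (7) bounds (6) below by $K_m+\lambda(m-\theta)_+-o(1)$.

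For the reverse bound in (b), fix any $m$ and let $\nu$ attain $K_m$. Lemmas 1(b) and 2 supply tables converging to $\nu$ with $p_n\ge n^{-m}/2$. Since $k=o(n)$, the lower bound in (7) shows that (6) is at most $K_m+\lambda(m-\theta)_++o(1)$. This proves Theorem 2.

Sufficiency in Corollary 1(a) is Theorem 1(a) with $m=0$. For necessity, suppose $n\alpha_n\le c$ along a subsequence. Choose an integer $h>c$ and a table $\nu$ supported on a $2\times2$ block with $0<\Delta(\nu)\le1/h$. By Lemma 2 and (6), $\beta_n\ge e^{-n\mathrm{KL}(\nu\|\pi)-o(n)}$ along the subsequence. As positive tables $\pi$ approach $\nu$, this divergence tends to zero. Meanwhile $K_0$ stays away from zero, by Pinsker's inequality.

For Corollary 1(b), suppose without loss of generality that $L=I$. Conditioning $\pi$ on its largest row gives $K_0\le-\log\max_i\pi_{i+}$. A table $\nu$ with an empty row has
$$
\mathrm{KL}(\nu\|\pi)\ge-\log\{(L-1)\max_i\pi_{i+}\}\ge K_0-\log(L-1).
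$$
So $K_m\ge K_0-\log(L-1)$ for all $m$. By (1), $K_0-K_1$ can be arbitrarily close to $\log2$. Both claims now follow from Theorem 2 with $\theta=0$. ∎

### A.5. Proof of Theorem 3

Write $g=(I-2)(J-2)$ and $Q=n\widehat\Delta_n$, and fix $\epsilon\in(0,1)$. Uniformly in $\pi$, we have $\widehat D_n^{1/2}=D(\pi)^{1/2}+O_P(n^{-1/2})$. Thus $\widehat D_n\ge(1-o_P(1))\delta$ whenever $D(\pi)\ge\delta$ and $n\delta\to\infty$. If $n\ge IJ\log(1/\alpha)/\delta$, Lemma 1(a) gives $p_n\le2IJ\alpha^{2-o_P(1)}$ for distance covariance. This proves the second assertion.

*Upper bound for Pearson's test.* Let $\ell(r)$ be the largest eigenvalue of $\Sigma_r$. By Gershgorin's theorem, $\ell(r)\le2\max_ir_i(1-r_i)\le1/2$. If $z$ sums to zero and vanishes where $r$ does, the Cauchy–Schwarz inequality gives
$$
\|z\|^2=\sum_iz_i(z_i-r^\top z)\le\Big(\sum_i\frac{z_i^2}{r_i}\Big)^{1/2}(z^\top\Sigma_rz)^{1/2},
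$$
so $\|z\|^2\le\ell(r)\sum_i z_i^2/r_i$. Apply this to the columns and then the rows of $U$. With $\widehat r,\widehat s$ the empirical margins, we obtain
$$
n\widehat D_n\le\ell(\widehat r)\ell(\widehat s)\,Q\le Q/4. \tag{8}
$$

We claim that $\limsup4n\widehat D_n\,p_n\le g$ along every sequence of tables with $n\widehat D_n\to\infty$. We may assume $\widehat\pi\to\nu$, and we define light rows and columns as in A.2.

If $u=I-1$ or $v=J-1$, then $\ell(\widehat r)\ell(\widehat s)\to0$. Markov's inequality gives $p_n\le2IJ/Q$, so the limit is 0 by (8).

Otherwise $uv\le g$. By (2), the light block contributes at most $uvn/(n-1)$ to $E^*Q^*$. Every other cell has $a_ib_j/n\ge c_0\min(a_i,b_j)$ for some $c_0>0$. By (2), its term in $Q^*$ is at least $x$ with probability at most $2e^{-2c_0x}$. For each $t\in(0,1)$, therefore,
$$
p_n\le\frac{g+o(1)}{(1-t)Q}+2IJ\,e^{-2c_0tQ/(IJ)} .
$$
Since $Q\ge4n\widehat D_n\to\infty$, the claim follows.

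Now let $n\ge(1+\epsilon)g/(4\alpha\delta)$ and $D(\pi)\ge\delta$. The claim gives $p_n\le(1+o_P(1))\alpha/(1+\epsilon)$, so the power tends to 1 uniformly.

*Lower bound for Pearson's test.* Let $n=\lfloor(1-\epsilon)g/(4\alpha\delta)\rfloor$ and $x=4n\delta\to\infty$. Define $\eta$ by $n\eta^2=(1-\epsilon/2)/x$. Then $\eta\to0$ and $(n\eta)^2=(1-\epsilon/2)/(4\delta)\to\infty$.

Let $r$ and $s$ give mass $\eta$ to each category after the second, and split the remainder equally between the first two. With $f=(1,-1,0,\dots,0)^\top$ of the appropriate length, take
$$
\pi=rs^\top+\tfrac12\sqrt\delta\,ff^\top .
$$
This table is eventually positive, and $D(\pi)=\delta$.

The four upper left cells contribute $x(1+o_P(1))$ to $Q$. For any other cell, the row and column indicators are independent under $\pi$. Its count is then hypergeometric given $a_i$ and $b_j$, so its term is $O_P(1)$ by (2). Hence $Q=x(1+o_P(1))$.

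For $i,j\ge3$, the expected count is $e_{ij}=a_ib_j/n=(1-\epsilon/2+o_P(1))/x$. If a permutation occupies one of these $g$ cells, then $Q^*\ge(1-e_{ij})^2/e_{ij}$. With probability tending to 1, all these lower bounds exceed $Q$.

Put $a=\sum_{i\ge3}a_i$ and $b=\sum_{j\ge3}b_j$. A permutation leaves all $g$ cells empty with probability at most $(1-b/n)^a\le e^{-ab/n}$. So, with probability tending to 1,
$$
p_n\ge1-e^{-ab/n}=(1-\epsilon/2+o_P(1))\,g/x>\alpha .
$$
The power against this $\pi$ tends to 0. ∎

### A.6. Proof of Theorem 4

Let $(r,s)\in\mathcal M$. Since $K_0<\infty$, $\pi$ is positive on $R\times S$. Each row $i\notin R$ has $\pi_{ij}=0$ for some $j\in S$. Otherwise, moving mass $t$ to row $i$ would change the divergence by $t\log t+O(t)<0$. The same holds for columns.

For $V\in\mathcal C$ and such a cell, $(\Pi V)_{ij}=-s_jV_{i+}$. With the analogous identity for columns, this shows that $\kappa<\infty$. Some row or column lies outside the rectangle and has positive probability, so $\kappa>0$.

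Consider attainable tables with $\widehat\pi\to rs^\top$ and $\|U\|=O(\sqrt n)$. Let $M$ be the number of observations outside $R\times S$. In the zero cells just described, $|U_{ij}|=a_ib_j/n$, and the term in $n\widehat\Delta_n$ is also $a_ib_j/n$. Hence $M=O(\sqrt n)$, and $M=O(1)$ if $n\widehat\Delta_n$ is bounded.

Let $r',s'$ be the empirical margins conditioned on $R$ and $S$. On the rectangle, $\widehat\pi=r's'^\top+O(n^{-1/2})$, with entries bounded away from zero. Outside it, $n_{ij}\log\{n_{ij}/(n\pi_{ij})\}=-\frac12n_{ij}\log n+O(\sqrt n)$. By (3),
$$
\log P_\pi(N)=-n\,\mathrm{KL}(r's'^\top\|\pi)+\tfrac12M\log n+O(\sqrt n). \tag{9}
$$

Lemma 1(b) and (9) give $\log\beta_n\ge-nK_0-O(\sqrt n)$ for all three tests. Now let $N$ be the most probable accepted table, so that $\log\beta_n=\log P_\pi(N)+O(\log n)$. Acceptance implies $\|U\|=O(\sqrt n)$. For distance covariance this follows from Lemma 1(a). For Pearson's test, Markov's inequality gives the stronger bound $n\widehat\Delta_n\le2IJ/\alpha$.

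By lower semicontinuity of KL, every limit point of $\widehat\pi$ is therefore $rs^\top$ for some $(r,s)\in\mathcal M$. We argue along a convergent subsequence. For Pearson's test, $M=O(1)$ and $\mathrm{KL}(r's'^\top\|\pi)\ge K_0$, so (9) proves the assertion.

For distance covariance we use the combinatorial central limit theorem (Hoeffding, 1951). It implies that a permutation sum from a uniformly bounded array is asymptotically normal when its variance diverges. The covariance of $U^*/\sqrt n$ is $\frac n{n-1}\Sigma_{\widehat r}\otimes\Sigma_{\widehat s}$. So $U^*/\sqrt n$ converges in law to $G$, with Chebyshev's inequality covering the degenerate directions. In view of (4), for both tests:

- accepted tables have $\limsup\|U\|/\sqrt n\le\rho$;
- tables with $\limsup\|U\|/\sqrt n<\rho$ are eventually accepted.

Let $\widehat r_R$ and $\widehat s_S$ be the empirical margins with the entries outside $R$ and $S$ set to zero. The matrix
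$$
V=N-n\widehat r_R\widehat s_S^\top=U+n(\widehat r-\widehat r_R)\widehat s^\top+n\widehat r_R(\widehat s-\widehat s_S)^\top
$$
lies in $\mathcal C$, and its entries outside the rectangle sum to $M$. The map $\Pi$ fixes $U$ and annihilates every matrix of the form $zs^\top$ or $rz^\top$. Since $\widehat s\to s$ and $\widehat r_R\to r$, we get $\Pi V=U+o(\sqrt n)$. Thus $M\le(\kappa\rho+o(1))\sqrt n$, and (9) gives the upper bound.

Conversely, fix $(r,s)\in\mathcal M$ with $\rho>0$, and $V\in\mathcal C$ with $\|\Pi V\|<\rho$. Rounding gives attainable tables
$$
N=nrs^\top+\sqrt n\,(V-V_{++}rs^\top)+O(1),
$$
where $V_{++}$ is the sum of the entries of $V$. They have $U=\sqrt n\,\Pi V+O(1)$, so they are eventually accepted. They also satisfy $M=\sqrt n\sum_{(i,j)\notin R\times S}V_{ij}+O(1)$ and $\mathrm{KL}(r's'^\top\|\pi)=K_0+O(n^{-1/2})$. Applying (9) and taking the supremum over $V$ gives the lower bound with coefficient $\kappa\rho/2$. The case $\rho=0$ is covered by Lemma 1(b).

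The lower bound holds for every pair in $\mathcal M$, and along each convergent subsequence the upper bound holds for some pair. Hence the maximum is attained and the two bounds agree. ∎
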